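# Reliable Active Apprenticeship Learning via Minimal Covers

Claude

*Autonomous unpublished manuscript*

## Abstract

Hanneke, Yang, Wang, and Song (2025) showed that the eluder dimension controls how often a learner must consult a noisy expert if all of its unassisted actions are to be optimal. We give a short, self-contained proof of this result, for their algorithm and under their hypotheses. Each query is caused by a surviving policy that disagrees with the optimal one. A minimal family of policies accounting for all the queries yields an eluder sequence, so it suffices to count the queries caused by one policy. This gives a single inequality, from which the Massart and Tsybakov rates follow by substitution. We also give short proofs of the exact bound in the realizable case and of the lower bounds.

**Keywords:** Apprenticeship Learning, Reliable Learning, Active Learning, Eluder Dimension

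## 1. Introduction

Picture a submersible inspecting a wreck. It can ask a pilot on the surface what to do next, but asking is slow and the pilot sometimes errs. We want it to ask rarely, and never to make a wrong move on its own. Hanneke, Yang, Wang, and Song (2025), henceforth HYWS, named this problem *reliable active apprenticeship learning*.

In their model, the learner knows a class $\Pi$ of policies, each mapping states to actions. An unknown *environment* $P$ consists of an initial state distribution, a Markov transition kernel, and an oracle $P(\cdot|s)$. It has an optimal policy $\pi^*\in\Pi$. In each round $t\le T$ the learner sees a state $s_t$. It then either selects an action $a_t$ itself, or *queries* and plays a fresh draw $a_t\sim P(\cdot|s_t)$. We call the learner *$\delta$-reliable* in $P$ if, with probability at least $1-\delta$, it plays $\pi^*(s_t)$ in every unqueried round.

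The main result of HYWS is that one algorithm, given no noise parameters, is reliable and has query complexity controlled by the eluder dimension (their Theorems 6, 8, and 11). Their proof confines the surviving policies to a Hamming ball and extracts an eluder subsequence by induction (their Lemma 13). For Tsybakov-type noise, it introduces a Bernstein class condition, derives it from the margin condition, and solves a second fixed-point problem for the radius of the ball (their Definition 15 and Lemmas 16 and 17).

We replace the induction by the choice of a minimal cover. We also count the rounds of small margin directly, which removes the Bernstein class condition and the second analysis. The argument occupies Section 4, and its only probabilistic tools are Markov's inequality and the union bound.

### 1.1. Related Work

The closest work is HYWS, and we know of no other proof of their theorems. The model, the algorithms, and the basic hard instances are theirs, building on the disagreement-based method of Cohn, Atlas, and Ladner (1994). We keep their argument that $\pi^*$ survives, their comparison of policies through the empirical leader, and their proof of the realizable upper bound, which is already immediate.

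The standard way to count with the eluder dimension is the pigeonhole argument of Russo and Van Roy (2013), which distributes points among disjoint subsequences. Our covering lemma is closer to an argument of Hanneke and Yang (2015), who obtain star sets from points lying in only one of several disagreement sets. Here we cut off each disagreement set when its policy is eliminated, and such points then form an eluder sequence.

Query bounds in terms of the number of small-margin rounds appear, for regression models of the oracle, in Dekel, Gentile, and Sridharan (2012) and in Sekhari, Sridharan, Sun, and Wu (2023). Our concentration lemma is a standard empirical Bernstein inequality. We prove it as Wintenberger (2017) does, from an inequality of Cesa-Bianchi, Mansour, and Stoltz (2007). The lower bounds use the classical two-point method (see Tsybakov, 2009).

## 2. Summary of Main Results

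**Notation:** We write $\log x=\log_2\max\{x,2\}$. For $V\subseteq\Pi$, let $\mathrm{DIS}(V)$ be the set of states at which two members of $V$ differ. Let $Q$ be the set of queried rounds. The *margin* of a state is
$$\gamma(s)=P(\pi^*(s)|s)-\max_{a\ne\pi^*(s)}P(a|s).$$
For a set $D$ of rounds and for $\tau>0$, put
$$\gamma(D)=\sum_{t\in D}\gamma(s_t),\qquad M(\tau)=|\{t\le T:\gamma(s_t)<\tau\}|.$$

**The Eluder Dimension:** We use the version centered at the optimal policy.

**Definition 1** *States $x_1,\dots,x_m$ form an* eluder sequence *if there are* witnesses *$\pi_1,\dots,\pi_m\in\Pi$ such that $\pi_i$ agrees with $\pi^*$ at $x_1,\dots,x_{i-1}$ and differs from it at $x_i$. The* eluder dimension *$\mathfrak e=\mathfrak e_{\pi^*}$ is the supremum of the lengths of such sequences.*

**The Realizable Case:** An environment is *realizable* if its oracle always answers $\pi^*(s)$. The learner $\mathbb A_{\rm CAL}$ keeps the policies consistent with all answers so far. It queries when they disagree, and otherwise plays their common action.

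**Theorem 2 (HYWS, Theorem 3)** *In realizable environments, $\mathbb A_{\rm CAL}$ always plays optimally and makes at most $\min\{\mathfrak e,T\}$ queries. For each $\pi^*\in\Pi$, some deterministic realizable environment forces this many queries from every learner that is $0$-reliable in all realizable environments.*

**Preferential Noisy Oracles:** An oracle is *preferential* if $\gamma(s)>0$ for all $s$. For finite $\Pi$ and $\delta\in(0,1)$, set
$$\delta_t=\frac{\delta}{2(t+1)^2|\Pi|^2},\qquad L_t=\log\frac1{\delta_t},\qquad r_t(n)=\sqrt{nL_t}+L_t,$$
and write $L=L_T=O(\log(|\Pi|T/\delta))$. Among the queried rounds up to time $t$, let $W_t(\pi)$ count those in which $\pi$ matches the answer. Let $N_t(\pi,\pi')$ count those in which exactly one of $\pi,\pi'$ does. The algorithm of HYWS has a sufficiently large constant $c$, and any $c\ge5$ will do.[^1]

> **Algorithm ReliableApprentice.** Start with $V_1=\Pi$. In round $t$:
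>
> - If $s_t\notin\mathrm{DIS}(V_t)$, play the common action of $V_t$ and set $V_{t+1}=V_t$.
> - Otherwise query, choose a leader $\hat\pi_t\in\arg\max_{\pi\in V_t}W_t(\pi)$, and set
> $$V_{t+1}=\{\pi\in V_t:\ W_t(\hat\pi_t)-W_t(\pi)\le c\,r_t(N_t(\pi,\hat\pi_t))\}.$$

[^1]: The proof also covers the threshold $c\sqrt{nL_t+cL_t}$, with both terms under the root, when $c\ge10$. A score difference is at most $n=N_t$, and $\min\{n,5r_t(n)\}\le10\sqrt{nL_t}$, so Step 1 in Section 4 still applies. This threshold is at most $c^{3/2}r_t(n)$, so the remaining steps apply with $c^{3/2}$ in place of $c$.

**Theorem 3 (Main Theorem)** *Let $K=6c$. For any preferential oracle, with probability at least $1-\delta$, ReliableApprentice never removes $\pi^*$, plays optimally in all unqueried rounds, and satisfies*
$$|Q|\le\mathfrak e\left(2M(\tau)+\frac{K^2L}{\tau^2}\right)\qquad\text{for every }\tau>0.$$

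This contains Theorem 6 of HYWS. Their two query bounds correspond to two choices of $\tau$.

**Massart Noise:** This condition, with gap $\Delta\in(0,1]$, requires $\gamma(s)\ge\Delta$ for all $s$.

**Corollary 4 (HYWS, Theorem 8)** *Under Massart noise, with probability at least $1-\delta$, ReliableApprentice makes $O(\mathfrak e\,\Delta^{-2}\log(|\Pi|T/\delta))$ queries.*

**Theorem 5 (contains HYWS, Theorem 9)** *Let $|\Pi|\ge2$, $\pi^*\in\Pi$, $0<\Delta\le2/5$, and $0<\delta\le1/16$. There is an environment with Massart gap $\Delta$ and optimal policy $\pi^*$ in which every learner that is $\delta$-reliable under this noise condition has, with probability at least $2/5$,*
$$|Q|=\Omega\big(\min\{T,\ \mathfrak e+\Delta^{-2}\log(1/\delta)\}\big).$$

**The Mixed Margin Condition:** A random trajectory in $P$ is *mixed optimal* if each action is either $\pi^*(s_t)$ or a fresh oracle answer. The choice between the two may depend on the past.

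**Definition 6** *An environment with a preferential oracle satisfies the* mixed margin condition *with parameters $C\ge1$ and $\alpha\in[0,1)$ if, for every mixed optimal trajectory, $t\le T$, and $\delta'\in(0,1)$, with probability at least $1-\delta'$,*
$$|\{u\le t:\gamma(s_u)\le\tau\}|\le Ct\,\tau^{\frac\alpha{1-\alpha}}+\log(1/\delta')\qquad\text{for all }\tau\in(0,1).$$

**Corollary 7 (HYWS, Theorem 11)** *Under this condition, with probability at least $1-2\delta$, ReliableApprentice has*
$$|Q|=O\Big(\mathfrak e\,(CT)^{\frac{2-2\alpha}{2-\alpha}}\big(\log(|\Pi|T/\delta)\big)^{\frac\alpha{2-\alpha}}\Big).$$

**Theorem 8 (contains HYWS, Theorem 12, as the case $m=1$)** *Let $C\ge2$, $\alpha\in(0,1)$, $\delta\le10^{-5}$, $m\ge1$, and $T\ge m(5/2)^{\frac{2-\alpha}{1-\alpha}}$. Suppose there are states $x_0,\dots,x_m$ and policies $\pi^*,\pi_1,\dots,\pi_m\in\Pi$ with $\pi_i(x_j)\ne\pi^*(x_j)$ exactly when $i=j$. Then there is an environment satisfying Definition 6, with optimal policy $\pi^*$, in which every learner that is $\delta$-reliable under that condition has, with probability at least $1/5$,*
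$$|Q|=\Omega\Big(\min\Big\{T,\ \mathfrak e+m^{\frac\alpha{2-\alpha}}T^{\frac{2-2\alpha}{2-\alpha}}\Big\}\Big).$$

**Outline of the paper:** Section 3 treats the realizable case. Section 4, which can be read independently, proves the main theorem. Sections 5 and 6 each deduce a corollary and then prove the corresponding lower bound.

## 3. Realizable Case

One observation supplies the eluder term in all three lower bounds.

**Lemma 9** *Let $d=\min\{\mathfrak e,T\}$ and $\delta\ge0$. There is a deterministic realizable environment with optimal policy $\pi^*$ in which any learner that is $\delta$-reliable in all realizable environments leaves each round $i\le d$ unqueried with probability at most $2\delta$. Consequently $|Q|\ge d/2$ with probability at least $1-4\delta$.*

**Proof** Take an eluder sequence $x_1,\dots,x_d$ with witnesses $\pi_i$. Its states are distinct, so an environment can visit them in order, whatever the actions, and then stay at $x_d$.

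Through the decision in round $i$, the learner behaves identically whether the oracle follows $\pi^*$ or $\pi_i$. An unqueried action at $x_i$ is wrong for at least one of these policies, and each kind of error has probability at most $\delta$. The last claim is Markov's inequality for the number of unqueried rounds among the first $d$. ∎

**Proof of Theorem 2** The learner $\mathbb A_{\rm CAL}$ never discards $\pi^*$, so it plays optimally. At each query, some policy differs from $\pi^*$ while agreeing with it at all earlier queries. Hence the queried states form an eluder sequence. The lower bound is Lemma 9 with $\delta=0$. ∎

## 4. Reliable Learning Under Preferential Noisy Oracles

For each policy, consider the rounds in which it is still present and disagrees with $\pi^*$:
$$D_\pi=\{t\le T:\ \pi\in V_t,\ \pi(s_t)\ne\pi^*(s_t)\}.$$

**Lemma 10 (Minimal Cover)** *If $\pi^*$ is never removed, then $Q$ is the union of at most $\mathfrak e$ of the sets $D_\pi$.*

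**Proof** Since $\pi^*\in V_t$ for all $t$, we have $Q=\bigcup_\pi D_\pi$. Take a minimal subcover $D_{\pi_1},\dots,D_{\pi_m}$. Each $D_{\pi_i}$ contains a round $t_i$ lying in none of the others. Number the sets so that $t_1<\dots<t_m$.

For $j<i$ we have $\pi_i\in V_{t_i}\subseteq V_{t_j}$ and $t_j\notin D_{\pi_i}$, so $\pi_i$ agrees with $\pi^*$ at $s_{t_j}$. It differs from $\pi^*$ at $s_{t_i}$. Thus $s_{t_1},\dots,s_{t_m}$ is an eluder sequence. ∎

It remains to bound the size of one set $D_\pi$. Define
$$G_t(\pi)=\sum_{u\in Q,\ u\le t}\big(P(\pi^*(s_u)|s_u)-P(\pi(s_u)|s_u)\big).$$
Every summand is nonnegative, and it is at least $\gamma(s_u)$ when $\pi(s_u)\ne\pi^*(s_u)$.

**Lemma 11** *With probability at least $1-\delta$, for all $t\le T$ and $\pi\in\Pi$,*
$$|W_t(\pi^*)-W_t(\pi)-G_t(\pi)|\le5\,r_t(N_t(\pi,\pi^*)).\tag{1}$$

**Proof** Fix $t$ and $\pi$. Write $Z$ for the expression inside the absolute value, and $N=N_t(\pi,\pi^*)$. Let $X_u\in\{-1,0,1\}$ be the increment of $W(\pi^*)-W(\pi)$ in round $u$, and let $\mu_u$ be its conditional mean given the history through $s_u$. Then $Z=\sum_{u\le t}(X_u-\mu_u)$ and $N=\sum_{u\le t}X_u^2$.

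For $|z|\le1/2$ we have $e^{z-z^2}\le1+z$. Indeed, $\ln(1+z)-z+z^2$ has derivative $z(1+2z)/(1+z)$, so it is minimized at $0$. For $|\lambda|\le1/2$, the conditional mean of $e^{\lambda X_u-\lambda^2X_u^2}$ is therefore at most $1+\lambda\mu_u\le e^{\lambda\mu_u}$. Iterating gives $\mathbb E\,e^{\lambda Z-\lambda^2N}\le1$. By Markov's inequality,
$$\lambda Z\le\lambda^2N+2L_t$$
except with probability $e^{-2L_t}\le\delta_t^2$.

Apply this for all $t$, all $\pi$, and all $\lambda=\pm L_t/(2r_t(n))$ with $n\in\{0,\dots,t\}$. The total failure probability is at most $\sum_t2(t+1)|\Pi|\delta_t^2\le\sum_t\delta_t\le\delta$. The choice $n=N$ gives
$$|Z|\le\frac{NL_t}{2r_t(N)}+4r_t(N)\le5r_t(N).\qquad∎$$

**Proof of Theorem 3** Assume (1). The rest of the argument is deterministic.

*Step 1: $\pi^*$ survives.* In any queried round, (1) and $G_t\ge0$ give
$$W_t(\hat\pi_t)-W_t(\pi^*)\le5r_t(N_t(\pi^*,\hat\pi_t)).$$
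So $\pi^*$ is never removed, and every unqueried action is optimal.

*Step 2: each $D_\pi$ has small total margin.* Let $k=\max_\pi|D_\pi|$. We claim that
$$\gamma(D_\pi)\le K\sqrt{kL}\qquad\text{for all }\pi\in\Pi.\tag{2}$$
If $|D_\pi|\le L$, this follows from $\gamma(D_\pi)\le|D_\pi|\le\min\{k,L\}$.

Otherwise $k\ge|D_\pi|>L\ge3$. Let $t$ be the second-to-last round of $D_\pi$, so that $\pi$ passes the test in round $t$. Both $\pi$ and $\hat\pi_t$ have been present throughout rounds $1,\dots,t$, so each has differed from $\pi^*$ at most $k$ times. Hence $N_t(\pi,\pi^*)\le k$ and $N_t(\pi,\hat\pi_t)\le2k$. Using (1) and $W_t(\pi^*)\le W_t(\hat\pi_t)$, we get
$$\gamma(D_\pi)-1\le G_t(\pi)\le W_t(\hat\pi_t)-W_t(\pi)+5r_t(k)\le(c+5)\,r_t(2k)\le5c\sqrt{kL},$$
which proves (2).

*Step 3: count.* A largest $D_\pi$ has at least $k-M(\tau)$ rounds of margin at least $\tau$. By (2) and the AM–GM inequality,
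$$k-M(\tau)\le\frac{K\sqrt{kL}}{\tau}\le\frac k2+\frac{K^2L}{2\tau^2}.$$
Thus $k\le2M(\tau)+K^2L/\tau^2$, and Lemma 10 gives $|Q|\le\mathfrak e k$. ∎

## 5. Massart Noise

**Proof of Corollary 4** Take $\tau=\Delta$ in Theorem 3, and note that $M(\Delta)=0$. ∎

Both noisy lower bounds rest on the following change of measure.

**Lemma 12** *Let $P,P'$ have the same initial and transition distributions, and the same oracle at all reachable states other than $x$. Let their optimal actions at $x$ be $a\ne a'$, respectively. Suppose that at $x$ each oracle returns its own optimal action with probability $(1+\Delta)/2$ and the other one otherwise, where $0<\Delta\le2/5$.*

*If a learner is $\delta$-reliable in both environments, then for any real $n>0$, with $P$-probability at least $1-\delta-\sqrt{\delta e^{5n\Delta^2}}$, it queries at $x$ either on every visit or more than $n$ times.*

**Proof** Let $F$ be the event that the learner plays $a$ at $x$ without querying, after at most $n$ queries there. Then $P'(F)\le\delta$.

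Draw the successive answers at $x$ in advance. The event $F$ depends only on the first $\lfloor n\rfloor$ of them and on independent randomness common to the two environments. The likelihood ratio $R=dP/dP'$ of these answers satisfies
$$\mathbb E_{P'}R^2=\Big(1+\frac{4\Delta^2}{1-\Delta^2}\Big)^{\lfloor n\rfloor}\le e^{5n\Delta^2}.$$
By Cauchy–Schwarz, $P(F)=\mathbb E_{P'}[R\,\mathbb 1_F]\le\sqrt{\delta e^{5n\Delta^2}}$. Finally, the $P$-probability of ever playing an unqueried action other than $a$ at $x$ is at most $\delta$. ∎

**Proof of Theorem 5** Choose $\pi'\in\Pi$ and $x$ with $\pi'(x)\ne\pi^*(x)$. Let $P,P'$ have optimal policies $\pi^*,\pi'$ and stay at $x$ throughout. Their oracles are as in Lemma 12 at $x$ and noiseless elsewhere. With $n=\ln(1/\delta)/(10\Delta^2)$, the lemma gives $|Q|\ge\min\{n,T\}$ with probability at least $1-\delta-\delta^{1/4}\ge7/16$.

Realizable environments also satisfy the Massart condition. Use $P$ or the environment of Lemma 9, whichever gives the larger bound. ∎

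## 6. The Mixed Margin Condition

**Proof of Corollary 7** Consider the trajectory that follows the algorithm until $\pi^*$ is removed and follows $\pi^*$ afterwards. It is mixed optimal, and it equals the learner's trajectory on the event of Theorem 3. So with probability at least $1-2\delta$, that event holds and
$$M(\tau)\le CT\tau^{\frac\alpha{1-\alpha}}+L\qquad\text{for all }\tau>0,\tag{3}$$
the case $\tau\ge1$ being trivial.

If $\mathfrak e=0$ there are no queries, so assume $\mathfrak e\ge1$. The quantity $B=(CT)^{\frac{2-2\alpha}{2-\alpha}}L^{\frac\alpha{2-\alpha}}$ lies between $L$ and $CT$. If $L>CT$, then $|Q|\le T\le B$. Otherwise take $\tau=(L/(CT))^{\frac{1-\alpha}{2-\alpha}}$. Then $M(\tau)\le2B$ and $L/\tau^2=B$, so Theorem 3 gives $|Q|\le(4+K^2)\,\mathfrak eB$. ∎

**Remark 13** The cover also improves the factor $\mathfrak e$ in Corollary 7 to $\mathfrak e^\alpha$. Only the last case of the proof needs attention. There $k=O(B)$ and $\sqrt{BL}=\tau B$, so Lemma 10 and (2) give $\gamma(Q)=O(\mathfrak e\tau B)$. With $\sigma=\mathfrak e^{1-\alpha}\tau$, inequality (3) yields
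$$|Q|\le M(\sigma)+\gamma(Q)/\sigma=O(\mathfrak e^\alpha B).$$

**Proof of Theorem 8** Put $\Delta=(m/T)^{\frac{1-\alpha}{2-\alpha}}\le2/5$ and $p=\Delta^{\frac\alpha{1-\alpha}}$. Draw the states independently, giving mass $p/m$ to each of $x_1,\dots,x_m$ and the rest to $x_0$.

In $P$, the oracle at $x_i$, $i\ge1$, returns $\pi^*(x_i)$ with probability $(1+\Delta)/2$ and $\pi_i(x_i)$ otherwise. In $P_i$, whose optimal policy is $\pi_i$, these two probabilities are exchanged at $x_i$ only. Outside $\{x_1,\dots,x_m\}$, each oracle is noiseless.

These environments satisfy Definition 6. The count in that definition is zero for $\tau<\Delta$. For $\Delta\le\tau<1$, it is the number $H_t$ of visits to $\{x_1,\dots,x_m\}$ by time $t$. Since $\mathbb E\,2^{H_t}=(1+p)^t\le2^{2pt}$, we have $H_t\le2pt+\log(1/\delta')$ with probability at least $1-\delta'$. This suffices because $2p\le C\tau^{\frac\alpha{1-\alpha}}$.

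The number of visits to each $x_i$, $i\ge1$, is binomial with mean $pT/m=\Delta^{-2}$. By Chebyshev's inequality, it is at least $n=\Delta^{-2}/2$ with probability at least $1-4\Delta^2\ge9/25$. By Lemma 12 for $P$ and $P_i$, the learner queries at $x_i$ at least $n$ times with $P$-probability at least
$$9/25-\delta-\sqrt{\delta e^{5/2}}\ge1/3.$$
The fraction of indices $i$ for which this happens lies in $[0,1]$ and has mean at least $1/3$. It is therefore at least $1/6$ with probability at least $1/5$, and then
$$|Q|\ge\frac{mn}{6}=\frac1{12}\,m^{\frac\alpha{2-\alpha}}T^{\frac{2-2\alpha}{2-\alpha}}.$$
Realizable environments satisfy Definition 6 too, so we again use the harder of $P$ and the environment of Lemma 9. ∎

**Remark 14** Conjecture 18 of HYWS proposes that $\mathfrak e+T^{\frac{2-2\alpha}{2-\alpha}}$ queries always suffice, up to a factor $\mathrm{polylog}(T,|\Pi|,1/\delta)$. Theorem 8 shows that this is false. Take $\Pi=\{\pi^*,\pi_1,\dots,\pi_m\}$, for which $\mathfrak e=m$, with $\alpha=2/3$, $T=m^2$, $m\ge40$, and $\delta=10^{-5}$. The conjectured bound is $\sqrt T\,\mathrm{polylog}(T)$, whereas $\Omega(T^{3/4})$ queries are necessary.

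## 7. Conclusions and Future Directions

At most $\mathfrak e$ policies account for all the queries of a disagreement-based learner that retains $\pi^*$. The noise model matters only for how many queries one policy can cause. Lemma 10 uses nothing about the elimination rule except that the sets $V_t$ are nested, so it applies to other rules as well. Under the mixed margin condition, the best worst-case exponent of $\mathfrak e$ multiplying $T^{\frac{2-2\alpha}{2-\alpha}}$ lies between $\alpha/(2-\alpha)$ and $\alpha$. We leave its exact value open.
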